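# CASK: An Adaptive Sketching Approach to Optimal Differentially Private OLS Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Harini and Tandon estimate the ordinary least squares (OLS) coefficients of a dataset in $[0,1]^{p+1}$ under pure $\varepsilon$-differential privacy, with a sufficient sample size that grows as $3^{p/2}$. We determine the optimal sample size up to absolute constants. When the normalised Gram matrix has smallest eigenvalue at least $\kappa$, error $t$ with failure probability $\alpha$ takes

$$\Theta\!\left(\frac{p\,(p+\log(1/\alpha))}{\varepsilon\,\kappa^{3/2}\,t}\right)$$

records. This is one case of a characterisation that covers every prescribed decay of the sorted coefficients, including $\ell_1$ balls and sparse vectors. A single polynomial-time mechanism, CASK (**C**alibrated **A**daptive **SK**etching), attains all these rates without knowing $\kappa$, the size of the coefficients or their decay. For bounded coefficient vectors of constant sparsity, its privacy cost is logarithmic in $p$. We prove that adding data-independent noise to the sufficient statistics must cost at least linearly in $p$ on the same class.

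## 1 Introduction

A fitted regression is often the only part of a sensitive dataset that is published. It is therefore useful to know how many records are needed before a private fit agrees with the ordinary one.

Harini and Tandon [14] study this question for an arbitrary fixed dataset with features and response in $[0,1]$. Their Ada-PROBES mechanism perturbs $X^\top X$ and $X^\top y$ through a Bernstein embedding and solves regularised normal equations. Suppose that $\lambda_{\min}(X^\top X/n)\ge\kappa$. Their main accuracy result [14, Theorem D.2 and Corollary D.3] gives coefficient error $t\le1$ with probability $1-\alpha$ once

$$n\gtrsim \frac{p\,(3^{p/2}\sqrt u+u)}{\varepsilon\kappa^{3/2}t},\qquad u=\log\frac{2(p+1)(p+2)}{\alpha}. \tag{1}$$

Other known mechanisms give polynomial bounds, which are incomparable with one another (§2). We ask:

> *How many records does pure privacy really require, and can one efficient mechanism attain that number without prior knowledge of the fit?*

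**The adaptation insight.** Estimating only the $k$ largest coefficients needs less noise, but $k$ must then be chosen privately. The natural test asks whether some nearly $k$-sparse vector nearly solves the normal equations. This test has low sensitivity, but it is nonconvex. We show that a difference of two linear programs approximates it within a factor of three and still has constant sensitivity.

Write $d=p+1$ and $m_k=k\log(ed/k)+\log(1/\alpha)$. Let $\sigma_k(\theta)$ be the $\ell_1$ mass of $\theta$ outside its $k$ largest entries in absolute value. The paper makes three contributions.

1. **An adaptive error bound (§4–§5).** On every dataset with OLS vector $\theta$ and $\lambda=\lambda_{\min}(X^\top X)>0$, CASK satisfies, with probability $1-\alpha$,
$$\|\hat\theta-\theta\|_2\le C\min_{1\le k\le d}\left\{\frac{(1+\|\theta\|_1)\sqrt k\,m_k}{\varepsilon\lambda}+\frac{\sigma_k(\theta)}{\sqrt k}\right\}. \tag{2}$$
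No statistical model or minimum sample size is assumed.

2. **Matching lower bounds (§6).** For every decay profile of the coefficients, the resulting sample size is optimal in all parameters, including logarithmic factors.

3. **A separation from statistic perturbation (§6).** No data-independent additive noise on the sufficient statistics attains (2), whatever post-processing follows.

**Roadmap.** §2 compares earlier results and §3 fixes notation. §4 gives the geometric lemmas, §5 the mechanism, and §6 the lower bounds. §7 concludes. Appendices A–C contain the proofs.

## 2 Related Work

**Sufficient-statistic perturbation** includes AdaSSP [22], which privately estimates the smallest eigenvalue under approximate DP, and PROBES and S-PROBES [14]. Under pure DP, Nikolov [19] obtained optimal Frobenius error for covariance release. D'Orsi and Novikov [9] analysed nuclear-norm noise, and d'Orsi, Novikov and McKelvie [10] settled the problem in all Schatten norms.

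**Optimisation-based methods** avoid releasing the Gram matrix. The $K$-norm gradient mechanism of Reimherr and Awan [20] scores a vector in a public $\ell_1$ ball by the $\ell_\infty$ norm of its gradient. We use the same score, which also underlies the Dantzig selector [6]. Talwar, Thakurta and Zhang [21] introduced private Frank–Wolfe for the Lasso; see also [1].

Table 1 lists the resulting guarantees. The three middle rows are our translations of those methods to the present setting, and no proof below uses them.

*Table 1. Sufficient sample size for coefficient error $t\le1$ under pure DP, at fixed $\alpha$, when $1+\|\theta\|_1\le R$ and $\theta$ has at most $s$ nonzero entries. The value $s=d$ is allowed.*

| Method | Needs $R$ | Sample size, up to constants |
|---|---|---|
| Ada-PROBES [14] | no | $d\,3^{d/2}\sqrt{\log d}/(\varepsilon\kappa^{3/2}t)$ |
| Nuclear-norm noise [9, 10] | no | $(1+\lVert\theta\rVert_2)\,d^2/(\varepsilon\kappa t)$ |
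| $K$-norm gradient [20] | yes | $R\,d^{3/2}/(\varepsilon\kappa t)$ |
| Frank–Wolfe [21], basic composition | yes | $R^4\log d/(\varepsilon\kappa^2t^4)$ |
| **CASK (optimal)** | no | $R\,k^{3/2}\log(ed/k)/(\varepsilon\kappa t)$, with $k=\min\{s,\lceil R^2/t^2\rceil\}$ |

For unrestricted $\theta$, the second and third rows already give order $p^2/(\varepsilon\kappa^{3/2}t)$, so our contribution there is the lower bound. When $k\ll d$, the upper bound improves as well. It saves a factor $1/\kappa$ over Frank–Wolfe and nearly $(d/k)^{3/2}$ over the gradient mechanism. For independent uniform features with an intercept, $1/\kappa$ is of order $p$.

**Private sparse regression** has been studied under statistical models [4, 16]. In particular, Asi, Ullman and Zakynthinou [2] give an inefficient pure-DP estimator for Gaussian data. Our target is the OLS vector of an arbitrary bounded dataset.

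**Private sketching** appears in [13, 17, 19]. The closest work in technique is the *sketch-and-decode* framework of Chen, Narayanan Sridharan and Steurer [7]. They run the exponential mechanism on a linear sketch of a convex relaxation and decode by restricted isometry. Their applications include sparse Gaussian mean estimation, with a privately selected $\ell_1$ radius. The last two steps of CASK are an instance of their framework. What we add is the calibration to an unknown design, the test that selects the sketch dimension, the bound (2), and the lower bounds. The main lower bound uses the packing method of Hardt and Talwar [15].

## 3 Preliminaries

### 3.1 Notation

A dataset consists of $n$ records $(x_i,y_i)\in[0,1]^p\times[0,1]$, with $p\ge1$. Put

$$z_i=(1,x_i),\qquad G=\sum_i z_iz_i^\top,\qquad b=\sum_i z_iy_i,\qquad \lambda=\lambda_{\min}(G).$$

When $\lambda>0$, the OLS vector is $\theta=G^{-1}b$.

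Let $T_k(v)$ be the sum of the $k$ largest absolute entries of $v$. It is a norm, $T_k(v)\le\sqrt k\|v\|_2$, and $\sigma_k(v)=\|v\|_1-T_k(v)$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants. We have $m_k\ge k$ and

$$m_j\le m_k\le (k/j)\,m_j\qquad(1\le j\le k\le d). \tag{3}$$

### 3.2 Neighbouring Datasets and Differential Privacy

Neighbouring datasets differ by adding or removing one record. A mechanism is $\varepsilon$-DP if the probability of each output event changes by a factor of at most $e^\varepsilon$ between neighbours. The sensitivity of a real statistic is its largest change between neighbours. We use the Laplace mechanism, adaptive composition, post-processing and group privacy [11], together with the following facts.

**Proposition 3.1 (Standard tools).**

1. *Sparse vector* [11, Theorem 3.23]. Let $f_1,f_2,\dots$ have sensitivity $\Delta$. Draw independent $W_0\sim\mathrm{Lap}(2\Delta/\varepsilon)$ and $W_k\sim\mathrm{Lap}(4\Delta/\varepsilon)$. Reporting the first $k$ with $f_k+W_k\le W_0$, or that none exists, is $\varepsilon$-DP.
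2. *Exponential mechanism* [18]. If $F(u)$ has sensitivity one for every $u$, sampling from the density proportional to $e^{-\varepsilon F/2}$ on a fixed domain is $\varepsilon$-DP.
3. *Sampling* [8, Theorem 2.1]; see also [3]. Let $f$ be convex and $L$-Lipschitz on $[-B,B]^m$. One can sample from a density within a factor $e^{\pm\eta}$ of the density proportional to $e^{-f}$. The expected number of evaluations and arithmetic operations is polynomial in $m$, $LB$ and $\log(1/\eta)$.
4. *Restricted isometry* [12, Theorem 9.2]. Let $\Phi$ be an $m\times d$ matrix of independent uniform signs, with $m\ge C(r\log(ed/r)+\log(2/\eta))$. With probability at least $1-\eta$, every $r$-sparse $h$ satisfies $\frac m2\|h\|_2^2\le\|\Phi h\|_2^2\le\frac{3m}2\|h\|_2^2$.

We work with real arithmetic and exact one-dimensional random draws. Solving a linear or semidefinite program of polynomial size counts as a polynomial-time step.

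### 3.3 OLS Sufficient Statistics

One record changes $Gv-b$ by $z(z^\top v-y)$. Hence $\|Gv-b\|_\infty$ has sensitivity at most $1+\|v\|_1$. As observed in [14], $\theta^\top G\theta\le n$, so $\lambda\ge n\kappa$ implies

$$\|\theta\|_2\le\kappa^{-1/2},\qquad \|\theta\|_1\le\sqrt{j/\kappa}+\sigma_j(\theta)\quad(1\le j\le d). \tag{4}$$

## 4 Sparse Approximation Foundations

The same inequality will describe both the design and the sketch.

**Definition 4.1.** A seminorm $N$ on $\mathbb R^d$ is *$k$-sharp* if $N(h)+\|h\|_1\ge4\sqrt k\,\|h\|_2$ for all $h$.

The next two lemmas are forms of the standard cone and block-decomposition arguments of compressed sensing [5, 12].

**Lemma 4.2 (Cone inequality).** If $N$ is $k$-sharp and $h=w-v$, then

$$N(h)+\|w\|_1-\|v\|_1+2\sigma_k(v)\ \ge\ \tfrac12\bigl(N(h)+\|h\|_1\bigr)\ \ge\ 2\sqrt k\,\|h\|_2 .$$

**Lemma 4.3 (Two sharp seminorms).**

1. Suppose $\lambda'>0$ and $h^\top Gh\ge\lambda'\|h\|_2^2-\frac{\lambda'}{16k}\|h\|_1^2$ for all $h$. Then $\frac{8k}{\lambda'}\|Gh\|_\infty$ is $k$-sharp.
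2. There is an absolute $C_0$ such that, for $m=\lceil C_0m_k\rceil$ and a uniform $\Phi\in\{\pm1\}^{m\times d}$, the seminorm $\|\Phi h\|_1$ is $k$-sharp with probability at least $1-\alpha/3$.

The following lemma makes adaptation efficient.

**Lemma 4.4 (Testing sparsity with two convex programs).** Let $\Theta\subset\mathbb R^d$ be nonempty and compact, let $\mu>0$, and let $N$ be $k$-sharp. Suppose $\ell$ is continuous on $\Theta$ and $\ell(v)+\ell(w)\ge\mu N(w-v)$ for all $v,w\in\Theta$. Define

$$S=\min_{v\in\Theta}\{\ell(v)+\mu\sigma_k(v)\},$$

$$Q=2\min_{v\in\Theta}\{\ell(v)+\mu\|v\|_1\}-\min_{v\in\Theta}\{\ell(v)+\mu\|v\|_1+\mu T_k(v)\}. \tag{5}$$

Then $S\le Q\le3S$.

The proofs are in Appendix A.

## 5 The CASK Mechanism

**Calibration.** Put $\tau_k=120\,m_k/\varepsilon$ and $\tau=\tau_1$. The quantities $\|\theta\|_1$ and $\lambda$ are too sensitive to release directly. We use instead

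$$A_j=2^{-j}\min\{\|Gv-b\|_\infty:\|v\|_1\le2^j-1\}\qquad(j=0,1,\dots),$$

$$A'_j=\min\{\|G-H\|_{\max}:H\succeq2^{-j}I\}\qquad(j\in\mathbb Z),$$

and set $\Psi=\min_j(A_j+\tau j)$ and $\Psi'=\min_j(A'_j+\tau j)$. Both have sensitivity one.

**Algorithm 1 (CASK).** *Input:* the dataset, $\varepsilon$ and $\alpha$. All noise draws are independent.

1. Draw $Z,Z',Z''\sim\mathrm{Lap}(5/\varepsilon)$. Set
$$J=\max\{0,\lceil(\Psi+Z)/\tau\rceil+1\},\qquad J'=\lceil(\Psi'+Z')/\tau\rceil+1,$$
$$B=2^J,\qquad \hat\lambda=\min\{2^{-J'},\,n+\tau+Z''\}.$$
2. Set $K=\min\{d,\lfloor\hat\lambda/(16\tau)\rfloor\}$. If $K<1$, return $0$.
3. Define
$$\Theta=\{v:\|v\|_1\le B-1\},\qquad \ell(v)=\frac{\|Gv-b\|_\infty}{B},\qquad \mu_k=\frac{\hat\lambda}{8Bk}.$$
For $k\le K$, compute $Q_k$ from (5) with $\mu=\mu_k$.
4. Draw $W_0\sim\mathrm{Lap}(30/\varepsilon)$ and $W_1,\dots,W_K\sim\mathrm{Lap}(60/\varepsilon)$. Select the first $k$ with $Q_k+W_k\le17\tau_k+W_0$, or $k=K$ if there is none.
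5. Draw $\Phi$ as in Lemma 4.3. On $U=[-B,B]^m$ define
$$F(u)=\min_{w\in\Theta}\{\ell(w)+\mu_k\|w\|_1+\mu_k\|\Phi w-u\|_1\}.$$
Sample $u$ by Proposition 3.1(3), with $f=\varepsilon F/20$ and $\eta=\min\{\varepsilon/20,\log2\}$.
6. Return $\hat\theta\in\arg\min_{w\in\mathbb R^d}\{\|w\|_1+\|\Phi w-u\|_1\}$.

**Theorem 5.1 (Adaptive high-probability bound).** For all $\varepsilon>0$ and $0<\alpha<1$, CASK is $\varepsilon$-DP on all datasets. Its expected running time is polynomial in $n,p,\varepsilon,1/\varepsilon$ and $\log(1/\alpha)$. On every dataset with $\lambda>0$, inequality (2) holds with probability at least $1-\alpha$.

*Proof.* See Appendix B. ∎

**Corollary 5.2 (Sufficient sample size).** If $\lambda\ge n\kappa$, CASK has error at most $t$ with probability at least $1-\alpha$ whenever

$$n\ge \frac{C\,p\,(p+\log(1/\alpha))}{\varepsilon\kappa^{3/2}t}.$$

*Proof.* The intercept forces $\kappa\le1$, so (4) gives $1+\|\theta\|_1\le2\sqrt{d/\kappa}$. Take $k=d$ in (2). ∎

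## 6 Optimality for Every Coefficient Profile

Throughout this section, $p\ge4$, $0<\kappa\le1/64$ and $0<\varepsilon,\alpha\le1/4$.

**Definition 6.1.** A *profile* is a sequence

$$R=\psi_1=\dots=\psi_4\ge\psi_5\ge\dots\ge\psi_d=0$$

with $R\ge2$ and

$$R\le1+\sqrt{j/\kappa}+\psi_j\qquad\text{for all }j. \tag{6}$$

The class $\mathcal C_n(\psi)$ consists of the $n$-record datasets with $\lambda\ge n\kappa$, $1+\|\theta\|_1\le R$ and $\sigma_j(\theta)\le\psi_j$ for all $j$.

Condition (6) is only a normalisation. If it fails, lower $R$ to the smallest right-hand side and cap each $\psi_j$ at that value. By (4), the class does not change.

**Theorem 6.2 (Optimal sample size).** Fix a profile and $0<t\le\min\{R,\kappa^{-1/2}\}/1440$. Put

$$k=\min\{j:\psi_j\le t\sqrt j\},\qquad n^*=\frac{R\sqrt k\,\bigl(k\log(ed/k)+\log(1/\alpha)\bigr)}{\varepsilon\kappa t}.$$

1. If $n\ge Cn^*$, CASK has error at most $t$ with probability at least $1-\alpha$ on every dataset in $\mathcal C_n(\psi)$.
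2. If $16p\le n\le cn^*$, no $\varepsilon$-DP mechanism has this guarantee, even if it knows all the parameters.

The restriction $n\ge16p$ is mild, since the class is empty for $n\le p$. Table 2 gives three special cases.

*Table 2. Instances of Theorem 6.2.*

| Restriction on $\theta$ | $k$ | Order of $n^*$ |
|---|---|---|
| None, so $R=1+\sqrt{d/\kappa}$ | $d$ | $p(p+\log(1/\alpha))/(\varepsilon\kappa^{3/2}t)$ |
| $1+\lVert\theta\rVert_1\le R$, with $t\ge R/\sqrt d$ | $\lceil R^2/t^2\rceil$ | $R^2m_k/(\varepsilon\kappa t^2)$ |
| $1+\lVert\theta\rVert_1\le R\le1+\sqrt{s/\kappa}$ and $s$-sparse, with $s\ge5$, $t\le R/\sqrt s$ | $s$ | $R\sqrt s\,m_s/(\varepsilon\kappa t)$ |

**Limits of perturbing the statistics.** The statistics recovered by PROBES and S-PROBES have the form $(G,b)+Z$ with $Z$ independent of the data. So do the joint Laplace and nuclear-norm releases.

**Proposition 6.3.** Suppose $(G,b)+Z$ is $\varepsilon$-DP, with $Z$ independent of the data. Let $0<t\le1/4$ and $16p\le n\le p/(80\varepsilon\kappa t)$. Every estimator computed from this release has error greater than $t$, with probability greater than $1/8$, on some $n$-record dataset with $\lambda\ge n\kappa$, $\|\theta\|_1\le1$ and three nonzero coefficients.

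On these datasets, at fixed $\alpha$, CASK succeeds as soon as $n\ge C\log p/(\varepsilon\kappa t)$. Both results of this section are proved in Appendix C.

## 7 Conclusion

The exponential sample size (1) can be replaced by a characterisation that is tight for every coefficient profile. One efficient mechanism attains it, given only $\varepsilon$ and $\alpha$.

CASK releases coefficients only, whereas PROBES also supplies unbiased sufficient statistics. Our constants are not optimised and we report no experiments, so we make no claim about practical accuracy at small $p$. The lower bounds are proved in the parameter range of §6. A faster implementation and an analogous characterisation of prediction error remain open.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

Let $I$ index the $k$ largest absolute entries of $v$. Then

$$\|w\|_1\ge\|v_I\|_1-\|h_I\|_1+\|h_{I^c}\|_1-\|v_{I^c}\|_1\ge\|v\|_1-2\sigma_k(v)+\|h\|_1-2\sqrt k\|h\|_2 .$$

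Add $N(h)$ and use $2\sqrt k\|h\|_2\le\frac12(N(h)+\|h\|_1)$. ∎

### A.2 Proof of Lemma 4.3

For part 1, put $N(h)=8k\|Gh\|_\infty/\lambda'$. The hypothesis and $h^\top Gh\le\|h\|_1\|Gh\|_\infty$ give

$$16k\|h\|_2^2\le2N(h)\|h\|_1+\|h\|_1^2\le(N(h)+\|h\|_1)^2.$$

For part 2, let $r=\min\{d,144k\}$. Choose $C_0\ge32$ so that Proposition 3.1(4) applies with $\eta=\alpha/3$. Split $h$ into blocks $h_0,h_1,\dots$ of $r$ coordinates, in decreasing order of magnitude. Comparing each block with the preceding one gives $\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/(12\sqrt k)$; the sum is empty if $r=d$. Restricted isometry gives

$$\|h_0\|_2\le\sqrt{2/m}\,\|\Phi h\|_2+\sqrt3\sum_{i\ge1}\|h_i\|_2 .$$

Therefore

$$4\sqrt k\|h\|_2\le\sqrt{32k/m}\,\|\Phi h\|_2+\tfrac{1+\sqrt3}{3}\|h\|_1\le\|\Phi h\|_1+\|h\|_1.\qquad∎$$

### A.3 Proof of Lemma 4.4

Let $v$ attain the first minimum in (5). Using it as a candidate in the second minimum gives $Q\ge\ell(v)+\mu\sigma_k(v)\ge S$.

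For the other direction, let $v$ attain $S$. Take any $w\in\Theta$ and put $h=w-v$. The hypothesis on $\ell$ and Lemma 4.2 give

$$\ell(w)+\mu\|w\|_1\ge-\ell(v)+\mu\bigl(\|v\|_1-2\sigma_k(v)+2\sqrt k\|h\|_2\bigr).$$

Also $T_k(w)\ge\|v\|_1-\sigma_k(v)-\sqrt k\|h\|_2$. So the second minimum in (5) is at least $2\mu\|v\|_1-\ell(v)-3\mu\sigma_k(v)$. The first minimum is at most $\ell(v)+\mu\|v\|_1$. Hence $Q\le3\ell(v)+3\mu\sigma_k(v)=3S$. ∎

## B The CASK Mechanism: Proof of Theorem 5.1

### B.1 Privacy and Running Time

Each $A_j$ has sensitivity one by §3.3. So does each $A'_j$, because one record changes $G$ by at most one in $\|\cdot\|_{\max}$. Minima preserve this bound, so step 1 costs $3\varepsilon/5$.

Fix the outputs of step 1. Then $\ell(v)$ has sensitivity one for each $v\in\Theta$. Hence $Q_k$ has sensitivity three, and step 4 costs $\varepsilon/5$.

For fixed $k$ and $\Phi$, each $F(u)$ has sensitivity one. Exact sampling in step 5 would cost $\varepsilon/10$, and the approximation adds $2\eta\le\varepsilon/10$. Step 6 is post-processing. The total is $\varepsilon$.

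Next observe that

$$A_{j+1}\le A_j/2,\qquad A'_{j+1}\le A'_j/2. \tag{7}$$

The first inequality holds because the feasible ball grows. For the second, replace $H$ by $(H+G)/2$.

We also have $A_j\le n2^{-j}$ and $2^{-j}-n\le A'_j\le2^{-j}$. In either minimisation, increasing $j$ cannot help once the term $A_j$ or $A'_j$ is at most $\tau$. By (7), it does help while that term exceeds $2\tau$. Thus $\Psi$ is attained at some $j\le\lceil\log_2(1+n/\tau)\rceil$, and $\Psi'$ at some $j$ with $\tau/2\le2^{-j}\le n+2\tau$.

Each $A'_j$ is a semidefinite program. All the other minimisations over vectors are linear programs of polynomial size, using $T_k(v)=\min_{a\ge0}\{ka+\sum_i(|v_i|-a)_+\}$.

Finally, $F$ is convex, being a partial minimum of a jointly convex function, and it is $\mu_k\sqrt m$-Lipschitz. We have $\mu_kB\le\hat\lambda\le n+\tau+|Z''|$, and every fixed moment of the last quantity is polynomially bounded. Proposition 3.1(3) gives the expected running time.

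### B.2 Calibration

The algorithm uses at most $d+4$ Laplace variables, each of scale at most $60/\varepsilon$. Each exceeds $\tau$ in absolute value with probability at most $(\alpha/(ed))^2$. So all are at most $\tau$ in absolute value, except with probability $\alpha/3$. Assume this from now on, and write $R=1+\|\theta\|_1$.

**Lemma B.1.** The following hold.

1. $B\le8R$ and $\hat\lambda\ge\lambda/8$.
2. Some $v_0\in\Theta$ has $\ell(v_0)\le\tau$ and $\|v_0\|_1\le\|\theta\|_1$.
3. For $1\le k\le K$, the seminorm $N_k(h)=8k\|Gh\|_\infty/\hat\lambda$ is $k$-sharp.

*Proof.* We have $A_j=0$ at $j=\lceil\log_2R\rceil$, so $J\le\lceil\log_2R\rceil+2$. Likewise $J'\le\lceil\log_2(1/\lambda)\rceil+2$. Since $n+\tau+Z''\ge n\ge\lambda$, part 1 follows.

Let $j$ attain $\Psi$. Since $\tau J\ge\Psi$, we have $j\le J$ and $A_j\le\tau(J-j)$. By (7),

$$A_J\le\tau(J-j)2^{-(J-j)}\le\tau.$$

If $\theta\in\Theta$, take $v_0=\theta$. Otherwise take a vector attaining $A_J$; its $\ell_1$ norm is at most $B-1<\|\theta\|_1$. This proves part 2.

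The same argument gives $A'_{J'}\le\tau$. Consequently $h^\top Gh\ge\hat\lambda\|h\|_2^2-\tau\|h\|_1^2$ for all $h$. For $k\le K$ we have $\tau\le\hat\lambda/(16k)$, so Lemma 4.3 gives part 3. ∎

If $K<1$, then $\lambda<128\tau$. The output $0$ has error at most $R\lesssim Rm_1/(\varepsilon\lambda)$, which implies (2). Assume henceforth that $K\ge1$.

### B.3 Selecting the Sketch Dimension

Since $\mu_kN_k(h)=\|Gh\|_\infty/B$, the triangle inequality gives

$$\ell(v)+\ell(w)\ge\mu_kN_k(w-v). \tag{8}$$

Lemma 4.4 therefore yields $S_k\le Q_k\le3S_k$ for $k\le K$, where $S_k=\min_\Theta(\ell+\mu_k\sigma_k)$.

Apply Lemma 4.2 with $v=\theta$ and $w=v_0$. Since $\|v_0\|_1\le\|\theta\|_1$ and $\mu_kN_k(v_0-\theta)=\ell(v_0)$, it gives

$$\mu_k\|v_0-\theta\|_1\le\tau+4\mu_k\sigma_k(\theta).$$

Using $v_0$ as a candidate for $S_k$, and $\sigma_k(v_0)\le\sigma_k(\theta)+\|v_0-\theta\|_1$, we obtain

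$$S_k\le2\tau+5\mu_k\sigma_k(\theta). \tag{9}$$

We claim that $S_K\le5\tau$. If $K=d$, then $S_K\le\ell(v_0)\le\tau$. Otherwise $\hat\lambda<32K\tau$, so $S_K\le\tau+\mu_KB\le5\tau$. Thus $Q_K\le15\tau$, and the test in step 4 passes at some index.

From now on $k$ is the selected index. Passing the test gives $S_k\le19\tau_k$, so we may fix $v\in\Theta$ with

$$\ell(v)+\mu_k\sigma_k(v)\le19\tau_k. \tag{10}$$

Put $\delta_j=\tau_j/(\mu_j\sqrt j)=8B\sqrt j\,\tau_j/\hat\lambda$. If $k>1$, the test failed at $k-1$, so $S_{k-1}>5\tau_{k-1}$. By (9), $\tau_{k-1}\le2\mu_{k-1}\sigma_{k-1}(\theta)$. Together with (3), this gives

$$\delta_k\le2^{3/2}\delta_{k-1}\lesssim\frac{\sigma_{k-1}(\theta)}{\sqrt{k-1}}\le\frac{\sigma_j(\theta)}{\sqrt j}\qquad\text{for all }j<k. \tag{11}$$

### B.4 Sampling and Decoding

Let $u^*$ minimise $F$ on $U$, and put $g=\varepsilon(F-F(u^*))/20$. Convexity gives $g((u+u^*)/2)\le g(u)/2$. A change of variables then gives

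$$\int_Ue^{-g/2}\le2^m\int_Ue^{-g}.$$

By Markov's inequality, an exact sample has $g(u)\le2m\log2+2\log(6/\alpha)$, except with probability $\alpha/6$. Approximate sampling at most doubles this probability. So, except with probability $\alpha/3$,

$$F(u)\le F(u^*)+C\tau_k.$$

Assume this, and assume that $\|\Phi\cdot\|_1$ is $k$-sharp. The three failure probabilities sum to at most $\alpha$.

Let $w$ attain $F(u)$, and put $h=w-v$ and $\zeta=\|\Phi w-u\|_1$. Since $\Phi v\in U$, comparison with $F(\Phi v)$ gives

$$\ell(w)+\mu_k\|w\|_1+\mu_k\zeta\le\ell(v)+\mu_k\|v\|_1+C\tau_k.$$

By (8) and (10),

$$\bigl[N_k(h)+\|w\|_1-\|v\|_1+2\sigma_k(v)\bigr]+\zeta\le(38+C)\frac{\tau_k}{\mu_k}=(38+C)\sqrt k\,\delta_k.$$

Lemma 4.2 shows that $\|h\|_1$, $\sqrt k\|h\|_2$ and $\zeta$ are all $O(\sqrt k\delta_k)$. The same is then true of $\sigma_k(w)\le\sigma_k(v)+\|h\|_1$.

Optimality in step 6 gives $\|\hat\theta\|_1+\|\Phi\hat\theta-u\|_1\le\|w\|_1+\zeta$. Hence

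$$\|\Phi(\hat\theta-w)\|_1+\|\hat\theta\|_1-\|w\|_1\le2\zeta.$$

Applying Lemma 4.2 to the sketch gives $\sqrt k\|\hat\theta-w\|_2\le\zeta+\sigma_k(w)$. We conclude that

$$\|\hat\theta-v\|_2\lesssim\delta_k. \tag{12}$$

### B.5 Comparison with the OLS Vector

Let $j\ge k$, and let $\lambda'>0$ be such that $8j\|G\cdot\|_\infty/\lambda'$ is $j$-sharp. Separating the $k$ largest entries of $v$ and the $j$ largest entries of $\theta$ gives

$$\|v-\theta\|_1\le\sqrt{2j}\,\|v-\theta\|_2+\sigma_k(v)+\sigma_j(\theta).$$

Sharpness then yields

$$(4-\sqrt2)\sqrt j\,\|v-\theta\|_2\le\frac{8jB}{\lambda'}\ell(v)+\sigma_k(v)+\sigma_j(\theta).$$

Combining this with (10) and (12),

$$\|\hat\theta-\theta\|_2\lesssim\frac{B\sqrt j\,\tau_k}{\lambda'}+\delta_k+\frac{\sigma_j(\theta)}{\sqrt j}. \tag{13}$$

For any $j\ge k$, Lemma 4.3 allows $\lambda'=\lambda$. By Lemma B.1 and (3), the right side of (13) is then at most a constant times the $j$-th term of (2).

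To handle smaller indices, use (13) at index $k$ with $\lambda'=\hat\lambda$. The error is $O(\delta_k+\sigma_k(\theta)/\sqrt k)$. By (11), this is $O(\sigma_j(\theta)/\sqrt j)$ for every $j<k$.

The error is therefore at most a constant times every term of the minimum in (2). ∎

## C Proofs for Section 6

### C.1 Datasets with a Prescribed Fit

Let $n\ge16p$, $q=\lfloor p/2\rfloor$ and $\lambda_0=n\kappa$. Split the features into two blocks of length $q$ and one spare coordinate. Omit the spare coordinate throughout when $p$ is even.

**Encoding.** A *signed record* is a pair $(\xi,\upsilon)\in[-1,1]^q\times[-\frac12,\frac12]$. With $\xi^\pm$ the positive and negative parts of $\xi$, encode it as the two valid records

$$\bigl((\xi^+,\xi^-,0),\ \tfrac12+\upsilon\bigr),\qquad\bigl((\xi^-,\xi^+,0),\ \tfrac12-\upsilon\bigr).$$

A *neutral record* has equal feature blocks and response $\frac12$.

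Consider a dataset made of encoded and neutral records. Put $H=\sum\xi\xi^\top$ and $\beta=H^{-1}\sum\upsilon\xi$, summing over the signed records. Then

$$\theta=(\tfrac12,\beta,-\beta,0) \tag{14}$$

solves the normal equations. Indeed, neutral records have zero residual, each encoded pair has residuals $\pm(\upsilon-\xi^\top\beta)$, and $\sum\xi(\upsilon-\xi^\top\beta)=0$.

**Conditioning.** Choose a power of two $P\in[q+2,2q+2]$. Let $n_0$ be the largest multiple of $P$ not exceeding $n/8$, so that $n_0\ge n/16$. Taking $q+1$ nonconstant columns of a Sylvester–Hadamard matrix and repeating its rows gives vectors $s_1,\dots,s_{n_0}\in\{\pm1\}^{q+1}$ with

$$\sum_r s_r=0,\qquad\sum_r s_rs_r^\top=n_0I.$$

For each $r$, include the neutral record whose common block and spare coordinate are given by $(\mathbf 1+s_r)/2$. Also include $n_0$ neutral records with zero features.

Swapping the two blocks preserves the multiset of feature vectors, so the swap commutes with $G$. It suffices to bound $G$ on its two eigenspaces.

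- On vectors $(h_0,h,h,h')$, the neutral records contribute at least $n_0(h_0^2+\|h\|_2^2+h'^2/4)$. This is at least $n/64$ times the squared norm.
- On vectors $(0,h,-h,0)$, the quadratic form is $2h^\top Hh$ and the squared norm is $2\|h\|_2^2$.

Thus $H\succeq\lambda_0I$ implies $G\succeq\lambda_0I$.

**Background records.** Let $0<\|\beta^\circ\|_2\le1/(16\sqrt\kappa)$. Put $\nu=\beta^\circ/\|\beta^\circ\|_2$ and $a=\sqrt{\lambda_0/n_0}\le4\sqrt\kappa$. Include the $n_0$ signed records $(a\bar s_r,0)$, where $\bar s_r$ consists of the first $q$ entries of $s_r$. Also include $n_0$ copies of $(a\nu,2a\|\beta^\circ\|_2)$. These lie in the required ranges, and they give

$$H_0=\lambda_0(I+\nu\nu^\top),\qquad\sum\upsilon\xi=2\lambda_0\beta^\circ=H_0\beta^\circ. \tag{15}$$

So far there are $6n_0\le3n/4$ records. This leaves room for $\lceil\lambda_0\rceil$ further signed records. We always fill the dataset to size $n$ with neutral records that have zero features.

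### C.2 Proof of Theorem 6.2

**Upper bound.** Let $C_1$ be the constant in (2), and take $j=\min\{d,\lceil4C_1^2\rceil k\}$. Then $C_1\psi_j/\sqrt j\le t/2$. By (3), $\sqrt j\,m_j\lesssim\sqrt k\,m_k$. So the other term contributes at most $t/2$ when $n\ge Cn^*$.

**Parameters for the lower bound.** Put $t'=720t$. Let $l$ be the largest positive integer with $4l\le p$ and $\psi_{4l}\ge t'\sqrt{4l}$. The value $l=1$ qualifies, since $R\ge2t'$. Thus

$$R\ge\psi_{4l}\ge1440\,t\sqrt l. \tag{16}$$

The index $j_0=\min\{4l+4,d\}\le8l$ has $\psi_{j_0}\le t'\sqrt{j_0}$, either by maximality or because $\psi_d=0$. This has two consequences.

First, $k\le720^2j_0$, so (3) gives

$$\sqrt k\,m_k\lesssim\sqrt l\,m_l. \tag{17}$$

Second, (6) and $t'\le\kappa^{-1/2}/2$ give $R\le2\sqrt{j_0/\kappa}$, so $R^2\kappa\le32l$.

Set

$$i=\max\{1,\lfloor R^2\kappa/48\rfloor\}\le l,\qquad\rho=R/160.$$

Let $\chi\in\mathbb R^q$ be the indicator of the first $i$ coordinates, and take $\beta^\circ=(\rho/i)\chi$. Since $i\ge R^2\kappa/96$, we have $\|\beta^\circ\|_2\le1/(16\sqrt\kappa)$. The construction of §C.1 applies.

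**A code.** Outside the first $l$ coordinates, choose $l$ disjoint groups of size $L=\lfloor q/l\rfloor-1\ge1$. Consider the $(2L)^l$ vectors with one entry $\pm1$ in each group and zeros elsewhere.

The binary entropy of $1/8$ is below $5/8$. Hence at most $2^{5l/8}(2L)^{l/8}$ of these vectors differ from a given one in at most $l/8$ groups. Greedy selection gives a set $\Omega$ of size $M\ge(2L)^{l/4}$, whose members are at Euclidean distance at least $\sqrt l/2$ from one another.

In particular $M\ge2$. Also $d\le2l(L+2)\le6lL$, so $ed/l\le(2L)^5$. Therefore

$$\log(M/\alpha)\ge\max\{\log8,\ m_l/20\}. \tag{18}$$

**The datasets.** Put $\gamma=3t/\sqrt l$. By (16), $\gamma(i/2+l)\le\rho/2$. Define

$$w=\frac{\gamma\lambda_0}{\rho-\gamma(i/2+l)}\le\frac{960\,t\lambda_0}{R\sqrt l}\le\lambda_0,\qquad r=\lceil w\rceil.$$

For $\omega\in\Omega$, form $D_\omega$ by adding $r$ copies of the signed record $(\sqrt{w/r}\,(\chi+\omega),0)$ to the background. Its smallest eigenvalue is at least $\lambda_0$.

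By (15), $H_0^{-1}(\chi+\omega)=(\chi/2+\omega)/\lambda_0$. Also $(\chi+\omega)^\top\beta^\circ=\rho$. The Sherman–Morrison formula gives

$$\beta_\omega=\beta^\circ-\frac{w\rho}{\lambda_0+w(i/2+l)}\,(\chi/2+\omega)=\beta^\circ-\gamma(\chi/2+\omega).$$

By (14), distinct OLS vectors $\theta_\omega$ are at distance at least $\sqrt2\,\gamma\sqrt l/2>2t$.

**Membership in the class.** The slopes of $\theta_\omega$ have $\ell_1$ mass at most $3\rho\le R/4$. Hence $1+\|\theta_\omega\|_1\le3/2+R/4\le R$. This also verifies the tail constraints for $j\le4$. There are three remaining ranges.

- If $j\ge4l+1$, then $\sigma_j(\theta_\omega)=0$.
- If $2i+1\le j\le4l$, remove the intercept and the $2i$ coordinates that correspond to $\chi$. By (16), $\sigma_j(\theta_\omega)\le2l\gamma=6t\sqrt l\le\psi_{4l}\le\psi_j$.
- If $5\le j\le2i$, then $j\le R^2\kappa/24$. So (6) gives $\psi_j\ge R-2\sqrt{j/\kappa}\ge R/2$, which exceeds the total slope mass.

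Thus $D_\omega\in\mathcal C_n(\psi)$.

**Packing.** If $n\le cn^*$, the bound on $w$ and (17) give $w\lesssim c\,m_l/\varepsilon$. Put $x=\log(M/\alpha)/(8\varepsilon)$. By (18) and $\varepsilon\le1/4$, we have $x\ge\max\{1,m_l/(160\varepsilon)\}$. For small enough $c$ we get $w\le x/2$, and hence $r\le x$.

Any two of the datasets differ by at most $4r$ additions and removals. Suppose an $\varepsilon$-DP mechanism had error at most $t$ with probability at least $1-\alpha$ on each. The balls of radius $t$ about the $\theta_\omega$ are disjoint. Fix one dataset and apply group privacy to the other $M-1$ balls. This gives

$$\alpha\ge(M-1)(1-\alpha)e^{-4r\varepsilon}\ge\frac{3M}{8}\sqrt{\frac\alpha M}=\frac38\sqrt{\frac M\alpha}\;\alpha>\alpha,$$

where the last step uses $M/\alpha\ge8$. This is a contradiction. ∎

### C.3 Proof of Proposition 6.3

Let $\Lambda\xi$ be the shift of the statistics that fixes $G$ and adds $(0,\xi,-\xi,0)$ to $b$. For $\|\xi\|_\infty\le1$, replacing the signed record $(\xi,-\frac12)$ by $(\xi,\frac12)$ produces this shift. The replacement takes four additions and removals. So the laws of $Z$ and $Z+\Lambda\xi$ are within a factor $e^{4\varepsilon}$ of each other.

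Put $\eta=4\lambda_0t$. The bound on $n$ and $q\ge2p/5$ give $\eta\le q/(8\varepsilon)$. We claim that some coordinate vector $e_j$ satisfies

$$d_{\rm TV}(Z,\ Z+\eta\Lambda e_j)\le1-\frac3{4e}<\frac34. \tag{19}$$

Suppose first that $Z$ has a continuous positive density $f$. Define

$$g(z)=\sup_{\xi\in\mathbb R^q}f(z+\Lambda\xi)\,e^{-4\varepsilon\|\xi\|_\infty}.$$

Splitting $\xi$ into $\lceil\|\xi\|_\infty\rceil$ equal steps shows that $f\le g\le e^{4\varepsilon}f\le ef$.

The map $\xi\mapsto\log g(z+\Lambda\xi)$ is $4\varepsilon$-Lipschitz for $\|\cdot\|_\infty$. Write $\partial_j$ for differentiation along $\Lambda e_j$. By Rademacher's theorem, $\sum_j|\partial_jg|\le4\varepsilon g$ almost everywhere. Hence some $j$ has $\int|\partial_jg|\le(4\varepsilon/q)\int g$. For this $j$,

$$\int\min\{g(z),g(z+\eta\Lambda e_j)\}\,dz\ge\int g-\frac\eta2\int|\partial_jg|\ge\frac34\int g\ge\frac34.$$

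Since $f\ge g/e$, (19) follows.

For general $Z$, add independent Gaussian noise, which preserves the likelihood-ratio bound, and let its variance tend to zero. Along a subsequence the index $j$ is constant. Total variation distance is lower semicontinuous under weak convergence, so (19) holds for $Z$.

Now take the two background datasets of §C.1 with $\beta^\circ=\pm te_j$. They satisfy the stated conditions and have the same Gram matrix. By (15), their statistics differ by $\eta\Lambda e_j$. Their OLS vectors are at distance $2\sqrt2\,t>2t$. By (19), the two probabilities of an error greater than $t$ sum to more than $1/4$, so one of them exceeds $1/8$. ∎
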